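# Sliding One Record: A Short Proof that DP-Sync Hides Update Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Wang, Bater, Nayak and Machanavajjhala: the synchronization strategies DP-Timer and DP-ANT have $\epsilon$-differentially private update patterns. The proof inserts the differing record just after one synchronization, delays it until the next, and deletes it there. It uses only the density bound for Laplace noise, with no sparse vector theorem, composition theorem or integral. It also shows that DP-ANT protects a record arriving after setup with parameter $3\epsilon/4$, which is exact for the mechanism those authors analyze.

## 1 Introduction

Encryption hides the contents of an outsourced database, but the server still sees when uploads occur and how large they are. For example, a clinic that uploads one encrypted record at each check-in reveals when every patient arrived. Never uploading removes this leak but makes the database useless. Uploading at every time step removes it too, but fills the database with dummy records.

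DP-Sync [1] offers two strategies between these extremes. DP-Timer uploads a noisy number of records on a fixed schedule. DP-ANT does so whenever a noisy count of new records reaches a noisy threshold. The main result of [1] is that both are differentially private.

DP-ANT is the harder case. Its proof in [1] bounds an integral for one run of the sparse vector technique, adds the noisy volume by sequential composition, and joins the runs by parallel composition. The last step needs more care, because the runs cut the stream at places that depend on the data. The simplest complete route we know combines a sparse vector theorem [4, 5] with the adaptive parallel composition theorem of Qiu and Yi [8]. Our contributions are as follows.

**One chain of inequalities.** We replace all of these layers with one observation: delaying a record past a step with no synchronization changes nothing that the server sees. It therefore suffices to treat a record that arrives at the first or last step between two synchronizations. At either step, shifting two noise values cancels the record exactly.

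**An exact constant.** The same chain gives the parameter $3\epsilon/4$ for DP-ANT, and we show that this is tight.

## 2 Problem Statement

Our goal is to prove the two theorems of [1, Section 7] for the original algorithms and noise scales, for all parameters and streams of any length, with setup and cache flushes included. Appendix A of [1] restates these theorems for adaptively secure encrypted databases, with the same inequality to be proved. The accuracy and storage bounds of [1] are separate claims, which we neither use nor reprove.

## 3 DP-Sync Model

We describe a growing database by its *arrival stream* $x=(x_0,x_1,\dots)$. Here $x_0$ is the size of the initial database and $x_t$ is the number of records arriving at time $t$. In [1], $x_t\in\{0,1\}$ for $t\ge1$, whereas we allow any nonnegative integers. Let $e_\tau$ be the stream with a single record at time $\tau$.

**Definition 1 (Neighbors).** Two streams are neighbors if they are $x$ and $x+e_\tau$, in either order, for some $\tau\ge0$.

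Neighboring databases in [1, Definition 4] agree up to some time and differ by one record thereafter. The difference of their sizes moves by at most one per step, so it cannot jump between $+1$ and $-1$. Their streams are therefore neighbors with $\tau\ge1$. The case $\tau=0$ also protects the initial database.

The *update pattern* is the list of upload times and volumes. As in [1], the update leakage $\mathcal L_{\mathsf U}$ of the underlying encrypted database is assumed to be a function of this pattern.

**Definition 2 (DP update pattern [1, Definition 5]).** A strategy has an $\epsilon$-DP update pattern if, for all neighbors $x,x'$ and all events $O$,
$$\Pr[\mathcal L_{\mathsf U}(x)\in O]\le e^{\epsilon}\Pr[\mathcal L_{\mathsf U}(x')\in O].$$

## 4 Record Synchronizing Algorithms

We write Algorithms 1 and 3 of [1] in a common form. All noise is drawn independently in advance, and $\omega=(\rho,v,z)$ denotes the whole collection. The distribution $\mathsf{Lap}(1/\lambda)$ has density $\frac\lambda2e^{-\lambda|w|}$.

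**Algorithm 1 (Transcript $\mathcal M(x,\omega)=(y_0,y_1,\dots)$).**

1. Set $y_0\gets x_0+z_0$ and $t^*\gets0$.
2. For $t=1,2,\dots$, compute $c_t\gets x_{t^*+1}+\dots+x_t$ and run the test in Table 1.
   - If it passes, *synchronize*: set $y_t\gets c_t+z_t$ and $t^*\gets t$.
   - If it fails, set $y_t\gets\perp$.

| | DP-Timer | DP-ANT |
|---|---|---|
| Test at time $t$ | $T$ divides $t$ | $c_t+v_t\ge\theta+\rho_{t^*}$ |
| Setup noise $z_0$ | $\mathsf{Lap}(1/\epsilon)$ | $\mathsf{Lap}(1/\epsilon)$ |
| Volume noise $z_t$, $t\ge1$ | $\mathsf{Lap}(1/\epsilon)$ | $\mathsf{Lap}(2/\epsilon)$ |
| Threshold noise $\rho_t$, $t\ge0$ | none | $\mathsf{Lap}(4/\epsilon)$ |
| Test noise $v_t$, $t\ge1$ | none | $\mathsf{Lap}(8/\epsilon)$ |

*Table 1: The two strategies, with period $T$ and threshold $\theta$.*

**The transcript determines the leakage.** When $y_t\ne\perp$, the owner uploads $\max(y_t,0)$ records, rounded by any fixed rule. Dummy records make up any shortfall, so the volume does not depend on the cache. A cache flush has a fixed time and volume, and it does not affect $c_t$, which counts arrivals. A database of finite length gives a prefix of the transcript. Every event about the leakage is thus an event about the transcript, and it suffices to verify Definition 2 for $\mathcal M$.

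**Rounds.** A *round* of a transcript is an interval $(a,b]$ such that $y_a$ and $y_b$ are consecutive entries other than $\perp$. In a run with this round, the values $x_{a+1},\dots,x_b,\rho_a,v_b,z_b$ are read only at times in $(a,b]$. Hence an edit of these values that preserves $y_{a+1},\dots,y_b$ preserves the entire transcript.

## 5 Security Proofs

A shift by $\pm1$ changes the density of $\mathsf{Lap}(1/\lambda)$ by a factor of at most $e^\lambda$. We say that this shift *costs* $\lambda$. Let $h$ be a fixed vector of finitely many such shifts, with total cost $\kappa$. By independence, $\Pr[\omega+h\in B]\le e^\kappa\Pr[\omega\in B]$ for every event $B$. So if $\mathcal M(x,\omega)\in O$ implies $\mathcal M(x',\omega+h)\in O$, then
$$\Pr[\mathcal M(x)\in O]\le e^{\kappa}\Pr[\mathcal M(x')\in O].\tag{1}$$

**Theorem 3.** *DP-Timer has an $\epsilon$-DP update pattern.*

*Proof.* Adding or removing a record at time $\tau$ changes only $y_b$, where $b=T\lceil\tau/T\rceil$, and changes it by $\pm1$. Shifting $z_b$ by $\mp1$ undoes this at cost $\epsilon$. Apply (1). ∎

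**Theorem 4.** *DP-ANT has an $\epsilon$-DP update pattern. Moreover, for every stream $x$, time $\tau\ge1$ and event $O$,*
$$e^{-3\epsilon/4}\Pr[\mathcal M(x)\in O]\le\Pr[\mathcal M(x+e_\tau)\in O]\le e^{5\epsilon/8}\Pr[\mathcal M(x)\in O].\tag{2}$$

*Proof.* For $\tau=0$, shift $z_0$ as in Theorem 3. Now let $\tau\ge1$. Almost surely synchronizations never cease, because $c_t\ge0$ and $\limsup_t v_t=\infty$. So we may split $O$ into countably many disjoint pieces according to the round containing $\tau$, and prove (2) for each piece.

Assume then that every transcript in $O$ has the same round $(a,b]\ni\tau$. Put $p=\Pr[\mathcal M(x)\in O]$ and $p_t=\Pr[\mathcal M(x+e_t)\in O]$. We claim that
$$e^{-3\epsilon/4}\,p\;\le\;p_{a+1}\;\le\;\cdots\;\le\;p_b\;\le\;e^{5\epsilon/8}\,p.\tag{3}$$
Each inequality is an instance of (1): we take a run with transcript in $O$ and edit it without changing the transcript.

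- **Insert ($x\to x+e_{a+1}$).** Raise $\rho_a$ by 1 and lower $z_b$ by 1. Both sides of every test in the round rise by 1, and $c_b+z_b$ is unchanged. The cost is $\epsilon/4+\epsilon/2$.
- **Delay ($x+e_t\to x+e_{t+1}$, for $a<t<b$).** Keep the noise. Only $c_t$ changes, and it drops, so the failed test at time $t$ still fails. The cost is 0.
- **Delete ($x+e_b\to x$).** Raise $v_b$ and $z_b$ by 1. Only the count $c_b$ drops, and both $c_b+v_b$ and $c_b+z_b$ are unchanged. The cost is $\epsilon/8+\epsilon/2$.

Since $p_\tau$ is a term of (3), inequality (2) follows. ∎

This completes the proof of the main theorem.

## 6 Tightness Analysis

The proof in [1] also bounds the privacy loss of the full transcript, which shows every synchronization time and noisy count. For that mechanism our constant is exact. We defer the proof to Appendix A.

**Theorem 5.** *For every $\epsilon>0$ and $\theta\in\mathbb R$, the constant $3\epsilon/4$ in (2) cannot be decreased.*

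The chain also shows how to use the spare budget. With threshold, test and volume scales $1/\alpha$, $1/\beta$ and $1/\gamma$, inserting costs $\alpha+\gamma$ and deleting costs $\beta+\gamma$. DP-ANT therefore remains $\epsilon$-DP when all three scales are $2/\epsilon$. This halves the threshold noise and quarters the test noise.

## 7 Related Work

**The sparse vector technique.** The technique is due to Dwork et al. [3], and [4, Theorem 3.23] gives the textbook proof. The closest argument to ours for a single round is the proof for monotone queries by Lyu, Su and Li [5, Theorem 5]. They condition on the threshold, factor the probability over the tests, compare integrals in two cases, and compose with the numerical release. They already use the facts that a failed test stays failed when its count drops and that the threshold needs shifting in only one direction. Durfee [6] bounds the two directions of the privacy loss separately to improve constants, so the asymmetry in (2) is not a new phenomenon. What we add is the interpolation (3) over the arrival time, which we have not seen elsewhere. It relies on the queries being running counts, and it is not a proof of the general sparse vector theorem.

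**Private partitions and composition.** Up to parameters, the schedule of DP-ANT is the partition mechanism of Dwork, Naor, Reingold and Rothblum [7], who proved its privacy directly. Qiu and Yi [8] point out that ordinary parallel composition does not apply to this mechanism. They simplify the proof of [7] by defining mechanisms that declare the data they read, proving an adaptive parallel composition theorem for them, and invoking sparse vector privacy. We rely on their account for the comparison with [7]. Henzinger, Safavi and Vadhan [9] prove more general composition theorems for continual mechanisms. Our proof needs neither ingredient of this modular route, because each edit preserves all times and volumes at once.

**Proofs by shifting noise.** Inequality (1) is the argument behind the Laplace mechanism [2]. Choosing the shift according to the output is also standard. It appears as pointwise coupling in Barthe et al. [10] and as randomness alignment in Ding et al. [11]. The shifts in our insert and delete steps come from this line of work.

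## 8 Conclusion

We have proved the privacy of both DP-Sync strategies from the Laplace density bound alone. For DP-ANT, the proof inserts, delays and deletes one record, and it yields the exact privacy parameter of the transcript.

## A Proof of Theorem 5

Compare the streams $je_1$ for $j\in\{0,1\}$. On $je_1$, the count equals $j$ throughout the first round. Let $O_n$ be the event that the first round ends at a time $b>n$ with $y_b\le0$. Put
$$V=\max_{1\le t\le n}v_t,\qquad A_j=\Pr[\rho_0>V-\theta+j].$$
Then $A_j$ is the probability that the first $n$ tests fail. The round ends almost surely, at a time independent of $z$, so
$$\Pr[\mathcal M(je_1)\in O_n]=A_j\Pr[z_1\le-j]=\tfrac12e^{-j\epsilon/2}A_j .$$

Let $F$ be the distribution function of $v_1$. For $s\ge0$ we have $\Pr[\rho_0>s]=e^{\epsilon/4}\Pr[\rho_0>s+1]$. Restricting to the event $V\ge\theta$, whose complement has probability $F(\theta)^n$, gives
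$$A_0\ge e^{\epsilon/4}\bigl(A_1-F(\theta)^n\bigr).$$
Also $A_1\ge\Pr[\rho_0>2]\,F(\theta+1)^n$. Since $F(\theta)<F(\theta+1)$, it follows that $F(\theta)^n/A_1\to0$. Therefore
$$\liminf_{n\to\infty}\frac{\Pr[\mathcal M(0)\in O_n]}{\Pr[\mathcal M(e_1)\in O_n]}\ge e^{\epsilon/4}\,e^{\epsilon/2}=e^{3\epsilon/4}.\qquad∎$$
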